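\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\tg}{\tilde{\bm{g}}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rew}{\mathtt{Rew}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Analysis of Online Resource Allocation\\ With General Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \emph{online resource allocation} (ORA), an agent serves a stream of requests from limited budgets. Chiefari, Stradi, Castiglioni, and Marchesi (2026) proved that dual gradient descent keeps its best-of-both-worlds guarantees when \emph{general} long-term constraints are added: its stochastic regret, adversarial $\alpha$-regret, and constraint violation are all $\widetilde{\mathcal O}(\sqrt T)$, although the feasibility margin $\rho$ is unknown. The hard step is to bound the Lagrangian multipliers, which they do through weak adaptivity.
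We give a short proof of their result. The greedy action satisfies Blackwell's approachability condition for the Euclidean ball of radius $1/\rho$. The bound on the multipliers then follows, in both regimes at once, from one telescoping sum and one use of the Azuma--Hoeffding inequality. The argument works for every learning rate. At the original rate it gives the same regret bounds, and it lowers the violation bound from quadratic to linear in the number of constraints.
\end{abstract}

\section{Introduction}

\emph{Online resource allocation} (ORA) models an agent who sees requests one at a time, learns what each possible response would earn and consume, and must respond without knowing the later requests. When budgets are the only constraints, \citet{balseiro} showed that one dual method performs well on both stochastic and adversarial inputs.

\citet{source} extended this result to \emph{general long-term constraints}, such as Return-on-Investment targets, whose costs can have either sign. For such constraints, doing nothing creates no slack, and the feasibility margin $\rho$ is unknown. The algorithm therefore cannot cap its Lagrangian multipliers at a level depending on $\rho$, and the analysis has to show that they stay small without a cap. This step takes up most of the original proof. It supposes that the multipliers cross a wide band and splits the crossing interval separately for each coordinate. It then applies an interval regret bound to every piece, combines this with concentration over all intervals, and reaches a contradiction with the choice of learning rate.

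\subsection{Original Contributions}

We reprove the main result of \citet{source}, namely their Theorems~5.1--5.3 together with the key Lemma~4.2. The algorithm, assumptions, and benchmarks are theirs, and our statements carry the same numbers. With $M$ constraints, smallest per-round budget $\bmin$, and \emph{any} learning rate $\eta>0$, we show that:
\begin{itemize}
\item the budgets are always respected and, with probability at least $1-\delta$, the general constraints are violated by at most
$\frac{1}{\eta\rho}+\sqrt{MT}\bigl(\frac32+\sqrt{2\ln(1/\delta)}\bigr)$;
\item the stochastic regret and the adversarial $\alpha$-regret are at most
\begin{equation}\label{eq:C}
C_\eta:=\frac1{\bmin}+\frac{1}{2\eta\bmin^2}+\frac{\eta MT}{2}.
\end{equation}
\end{itemize}
At the original learning rate, $C_\eta$ is exactly the original regret bound, and the factor $840M^2$ in the violation bound becomes $62M$. Taking $\eta=1/\sqrt{MT}$ instead removes every factor of $\ln T$.

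The simplification comes from the choice of potential, a smoothed \emph{distance from the multiplier vector to the ball of radius $1/\rho$}. This potential is flat inside the ball, where we know nothing about the direction of the dual step. Outside the ball, the expected step never points outward. So one inequality holds in every round and can be summed over the whole horizon. The potential is also Lipschitz, so the resulting supermartingale has bounded increments however large the multipliers are. The proof uses no interval regret, crossing times, union bound, or drift theorem. Its only outside ingredient is the scalar Azuma--Hoeffding inequality, whose short proof we include.

\subsection{Related Works}

The use of weak adaptivity in \citet{source} follows \citet{castiglioni} and \citet{bernasconi}, who work with bandit feedback. In a later paper on replenishable budgets, \citet[Lemma~4.1]{replenish} bound the multipliers more directly, by showing that their squared norm cannot increase above a threshold. An earlier deterministic bound of this kind is due to \citet{neelyyu}. Such arguments need a strictly feasible action in \emph{every} round. They would serve for the adversarial case below, but not for the stochastic case, where the margin holds only in expectation.

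Until a budget runs out, the algorithm is the drift-plus-penalty method \citep{neelybook} with queues $\lam_t/\eta$. The comparison with a strictly feasible policy in Lemma~\ref{lem:inward} and the telescoping of $\|\lam_t\|^2$ in Lemma~\ref{lem:reward} are standard in that literature. The closest high-probability result is that of \citet[Lemmas~5--6 and Corollary~1]{wei}, for i.i.d.\ inputs without hard budgets; see also \citet{yu}. They first prove that the queue norm has strictly negative drift above a threshold depending on the step size. They then invoke an exponential-moment lemma in the style of \citet{hajek}, and take a union bound over rounds. Our potential replaces these three steps, and it uses only the sign of the expected radial step.

The geometry is that of \citet{blackwell}, and \citet{walton} have pointed out that MaxWeight scheduling is an instance of Blackwell's policy. Smoothing a norm as $\sqrt{c+\|\cdot\|^2}$ is familiar from online linear optimization \citep{abernethy}. Deriving a vector tail bound from a pathwise inequality and scalar concentration is an idea found in \citet{rakhlin}. What we add is the use of these devices on the distance to the ball of radius $1/\rho$. Our regret proofs are shortened versions of those of \citet{balseiro} and \citet{source}, and the weak duality and mixing arguments in them are theirs.

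\section{Preliminaries}

We recall the model of \citet{source}. Write $[a]:=\{1,\dots,a\}$, let $\|\cdot\|$ be the Euclidean norm, and read vector inequalities coordinatewise. In round $t\in[T]$, the agent sees an input $\gamma_t=(f_t,\bm g_t,\bm h_t)$ and then picks $x_t\in\X$. The input consists of a reward $f_t:\X\to[0,1]$, general costs $\bm g_t:\X\to[-1,1]^m$, and resource consumptions $\bm h_t:\X\to[0,1]^n$. All three vanish at a \emph{void action} $\varnothing\in\X$. Resource $j$ has budget $\beta_jT$, and $\bmin:=\min_j\beta_j>0$. The reward and the violation are
\[
\Rew:=\sum_{t\in[T]}f_t(x_t),\qquad V_T:=\max_{i\in[m]}\sum_{t\in[T]}g_{t,i}(x_t).
\]
With $M:=m+n$, stack the constraints as $\tg_t(x):=(\bm g_t(x),\,\bm h_t(x)-\bm\beta)\in[-1,1]^M$.\footnote{This range presumes $\beta_j\le1$. A resource with $\beta_j>1$ always passes the budget test of Algorithm~\ref{alg}, and its multiplier stays at zero. For such a resource we set its coordinate of $\tg_t$ to the constant $-1$ in the analysis. The run and the benchmark are unchanged, and \eqref{eq:slater} still holds with the original $\rho$.}
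The offline optimum of an input sequence $\bm\gamma$ is
\[
\OPT(\bm\gamma):=\max\Bigl\{\sum_{t\in[T]}f_t(y_t)\;:\;y_1,\dots,y_T\in\X,\ \sum_{t\in[T]}\tg_t(y_t)\le\bm0\Bigr\}.
\]
As in the original paper, maxima and minima are taken to be attained, and all maps to be measurable.

\subsection{Stochastic Setting}

The inputs are i.i.d.\ with an unknown law. The benchmark is $\OPT_{\rm stoc}:=\E[\OPT(\bm\gamma)]$, and the regret is $R_T:=\OPT_{\rm stoc}-\E[\Rew]$. The Slater parameter is
\[
\rho:=-\min_{\pi}\max_{i\in[M]}\E\bigl[\tilde g_{1,i}(\pi(\gamma_1))\bigr],
\]
where $\pi$ ranges over maps from inputs to actions. We put $x_t^\circ:=\pi^\circ(\gamma_t)$ for a minimizer $\pi^\circ$.

\subsection{Adversarial Setting}

The sequence $\bm\gamma$ is arbitrary and fixed. The Slater parameter is
\[
\rho:=-\min_{y_1,\dots,y_T\in\X}\ \max_{t\in[T]}\ \max_{i\in[M]}\tilde g_{t,i}(y_t),
\]
and $(x_t^\circ)_{t\in[T]}$ denotes a minimizer. With $\alpha:=\rho/(1+\rho)$, the $\alpha$-regret is $\alpha\text{-}R_T:=\alpha\,\OPT(\bm\gamma)-\Rew$.

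\subsection{Lagrangian Formulation}

For $\lam\in\R^M_{\ge0}$, the Lagrangian and the dual function of round $t$ are
\[
\Lag_t(x,\lam):=f_t(x)-\ip{\lam}{\tg_t(x)},\qquad D_t(\lam):=\max_{x\in\X}\Lag_t(x,\lam).
\]
Let $\E_t$ denote expectation given $\gamma_1,\dots,\gamma_{t-1}$. In the adversarial setting nothing is random, and $\E_t$ is the identity. In both settings $0\le\rho\le1$ and
\begin{equation}\label{eq:slater}
\E_t\bigl[\tg_t(x_t^\circ)\bigr]\le-\rho\bm1\qquad\text{for all }t\in[T].
\end{equation}
Statements that involve $1/\rho$ assume $\rho>0$.

\section{Algorithm}

Algorithm~\ref{alg} is the algorithm of \citet{source}, with ties broken by any fixed rule. They run it with the learning rate
\[
\eta_0:=\frac{1}{60M\sqrt{2T\ln(T^2/\delta)}}.
\]

\begin{algorithm}[ht]
\caption{\textsc{Dual Gradient Descent}}\label{alg}
\begin{algorithmic}[1]
\State $\lam_1\gets\bm0$
\For{$t=1,\dots,T$}
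\State Observe $\gamma_t$
\If{$\sum_{s<t}h_{s,j}(x_s)\le\beta_jT-1$ for all $j\in[n]$}\Comment{Budget test}
\State Play a maximizer $x_t$ of $\Lag_t(\cdot,\lam_t)$
\Else
\State Play $x_t=\varnothing$
\EndIf
\State $\bv_t\gets\tg_t(x_t)$ and $\lam_{t+1}\gets\max\{\bm0,\lam_t+\eta\bv_t\}$\Comment{Coordinatewise}
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\tau\in\{0,\dots,T\}$ be the number of rounds that pass the budget test. Total consumption never decreases, so these are the rounds $1,\dots,\tau$. Both $\lam_t$ and the event $\{t\le\tau\}$ are determined by $\gamma_1,\dots,\gamma_{t-1}$. We have $\|\bv_t\|^2\le M$, and the update gives at once
\begin{align}
\|\lam_{t+1}\|&\le\|\lam_t+\eta\bv_t\|,\label{eq:upper}\\
\lam_{t+1}&\ge\eta\textstyle\sum_{s\le t}\bv_s.\label{eq:lower}
\end{align}

\section{Bounding the Lagrangian Multipliers}\label{sec:dual}

This section shows that the multipliers stay close to the ball $\mathcal B:=\{\bm p\in\R^M:\|\bm p\|\le1/\rho\}$. Everything in it applies to both settings.

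\subsection{Why Compensation Between Constraints Is Harmless}

With general constraints, a large multiplier can keep growing. In Example~4.1 of \citet{source}, $\lam_t=(2/\rho,2/\rho)$ and the greedy action has costs $\bv_t=(\rho+\epsilon,-1)$, where $3\rho+\epsilon<1$. The first multiplier increases. However, $\ip{\lam_t}{\bv_t}<0$, so the step as a whole points inward. The next lemma says that outside $\mathcal B$ the expected step never points outward, which is Blackwell's condition for the ball.

\begin{lemma}\label{lem:inward}
For every $t\in[T]$, if $\|\lam_t\|\ge1/\rho$ then $\E_t\ip{\lam_t}{\bv_t}\le0$.
\end{lemma}

\subsection{An Upper Bound for Every Learning Rate}

A walk with no outward drift should stray from the ball by about its step length $\eta\sqrt M$ times $\sqrt T$. This is the bound we obtain.

\begin{lemma}\label{lem:dual}
Let $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
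\[
\|\lam_t\|\le\frac1\rho+\eta\sqrt{MT}\Bigl(\frac32+\sqrt{2\ln(1/\delta)}\Bigr)\qquad\text{for all }t\in[T+1].
\]
If $\eta=\eta_0$ and $T\ge2$, the right-hand side is at most $\frac{31}{30\rho}$, and hence $\|\lam_t\|_1\le\frac{31\sqrt M}{30\rho}\le\frac{14M}{\rho}$.
\end{lemma}

To prove this, let $\eta\bz_t$ be the part of $\lam_t$ that sticks out of $\mathcal B$, and put $\Phi_t:=\sqrt{MT+\|\bz_t\|^2}$. In each round, $\Phi_t$ grows by at most $\ip{\bz_t}{\bv_t}/\Phi_t+\frac12\sqrt{M/T}$. The first term is bounded, and it has non-positive conditional mean by Lemma~\ref{lem:inward}. The second term sums to $\frac12\sqrt{MT}$. Appendix~\ref{app:dual} contains the proofs of both lemmas.

\section{Theoretical Results}

We now state the three guarantees of Algorithm~\ref{alg}. Each holds for an arbitrary learning rate and gives the corresponding theorem of \citet{source} at $\eta=\eta_0$.

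\subsection{Constraint Violation}\label{sec:violation}

\begin{theorem}\label{thm:violation}
Let $\eta>0$ and $\delta\in(0,1)$. In both settings, $\sum_{t\in[T]}h_{t,j}(x_t)\le\beta_jT$ always holds for all $j\in[n]$, and with probability at least $1-\delta$,
\[
V_T\le\frac{1}{\eta\rho}+\sqrt{MT}\Bigl(\frac32+\sqrt{2\ln(1/\delta)}\Bigr).
\]
If $\eta=\eta_0$ and $T\ge2$, the right-hand side is at most $62\frac{M}{\rho}\sqrt{2T\ln(T^2/\delta)}$.
\end{theorem}

The original bound has $840M^2$ in place of $62M$.\footnote{The condition $T\ge2$ is implicit in the original statement. For $T=1$ we have $V_1\le1$, so that bound is trivial when it is at least $1$, and it can fail otherwise. Indeed, take $m=n=\beta_1=1$ and two non-void actions with $(f,g,h)=(1,1,0)$ and $(0,-1,0)$. Then $\rho=1$ and $V_1=1$, whereas the bound tends to $0$ as $\delta\to1$. The original Lemma~4.2 is trivial for $T=1$, since $\lam_1=\bm0$.}
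The theorem follows from Lemma~\ref{lem:dual} because, by \eqref{eq:lower}, each final multiplier is at least $\eta$ times the violation of its constraint. See Appendix~\ref{app:violation}.

\subsection{Stochastic Setting}\label{sec:stoc}

\begin{theorem}\label{thm:stoc}
In the stochastic setting, $R_T\le C_\eta$ for every $\eta>0$, with $C_\eta$ as in \eqref{eq:C}. In particular, for $\eta=\eta_0$,
\[
R_T\le C_{\eta_0}=\frac1{\bmin}+\frac{60M\sqrt{2T\ln(T^2/\delta)}}{2\bmin^2}+\frac{\sqrt T}{120\sqrt{2\ln(T^2/\delta)}}.
\]
\end{theorem}

Both regret bounds come from one accounting inequality. Credit round $t$ with
\begin{equation}\label{eq:W}
W_t:=\begin{cases}D_t(\lam_t)&\text{if }t\le\tau,\\ 1&\text{if }t>\tau.\end{cases}
\end{equation}
On every input sequence, the algorithm earns at least its total credit minus $C_\eta$ (Lemma~\ref{lem:reward}). It remains to compare one credit with one round of the benchmark. Here weak duality gives $\E_t[W_t]\ge\OPT_{\rm stoc}/T$, with no need for optional stopping or averaged multipliers. See Appendix~\ref{app:stoc}.

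\subsection{Adversarial Setting}\label{sec:adv}

\begin{theorem}\label{thm:adv}
In the adversarial setting, $\alpha\text{-}R_T\le C_\eta$ holds deterministically for every $\eta>0$. In particular, $\alpha\text{-}R_T\le C_{\eta_0}$ for $\eta=\eta_0$.
\end{theorem}

In this setting each credit is at least $\alpha$ times the reward of any action. The reason is that mixing that action with $x_t^\circ$, in proportions $\alpha$ and $1-\alpha$, makes all costs non-positive. See Appendix~\ref{app:adv}.

\section{Discussion and Open Problems}

The guarantees of \citet{source} follow from two telescoping sums. The smoothed distance to a ball controls the violation, and the squared norm controls the regret. The first sum uses the input model only through \eqref{eq:slater}. Theorem~\ref{thm:violation} therefore also holds for dependent or non-stationary inputs that satisfy this conditional Slater condition.

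For the sake of brevity, our argument discards the strict inward pull that is present far from the ball. This costs little when $\eta$ is of order $1/\sqrt T$. When $\eta$ is fixed and $T$ grows, drift theorems such as the one used by \citet{wei} give a better bound on the multipliers. The argument also uses the fact that the agent maximizes the Lagrangian after seeing the input. We leave open whether a similar potential can replace weak adaptivity under bandit feedback.

\appendix

\section{Preliminary Results}

\begin{lemma}[Azuma--Hoeffding inequality, maximal form]\label{lem:azuma}
Let $c>0$ and $\delta\in(0,1)$. For $t\in[T]$, let $Y_t$ be a function of $\gamma_1,\dots,\gamma_t$ with $|Y_t|\le c$ and $\E_t[Y_t]\le0$. With probability at least $1-\delta$, we have $\sum_{s\le t}Y_s\le c\sqrt{2T\ln(1/\delta)}$ for all $t\le T$.
\end{lemma}

\begin{proof}
This is classical \citep{hoeffding,azuma}. For $a>0$, convexity gives $\E_t[e^{aY_t}]\le\cosh(ac)\le e^{a^2c^2/2}$. So $\exp(a\sum_{s\le t}Y_s-a^2c^2t/2)$ is a non-negative supermartingale starting at $1$, and the probability that it ever exceeds $1/\delta$ is at most $\delta$. Take $a=c^{-1}\sqrt{2\ln(1/\delta)/T}$.
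\end{proof}

\begin{lemma}\label{lem:reward}
On every input sequence, the credits \eqref{eq:W} satisfy $\sum_{t\in[T]}W_t\le\Rew+C_\eta$.
\end{lemma}

\begin{proof}
If $\tau<T$, some resource $k$ fails the test in round $\tau+1$, so $\sum_{t\le\tau}v_{t,m+k}>\beta_k(T-\tau)-1$. By \eqref{eq:lower}, $\|\lam_{\tau+1}\|/\eta\ge\bmin(T-\tau)-1$, and this holds trivially when $\tau=T$. Hence
\[
T-\tau\le\frac1{\bmin}+\frac{\|\lam_{\tau+1}\|}{\eta\bmin}
\le\frac1{\bmin}+\frac1{2\eta\bmin^2}+\frac{\|\lam_{\tau+1}\|^2}{2\eta}
\le C_\eta+\sum_{t\le\tau}\ip{\lam_t}{\bv_t}.
\]
The second step is the AM--GM inequality. The third sums $\|\lam_{t+1}\|^2-\|\lam_t\|^2\le2\eta\ip{\lam_t}{\bv_t}+\eta^2M$, which follows from \eqref{eq:upper}. Now add $\sum_{t\le\tau}W_t$ to both sides, and note that $W_t+\ip{\lam_t}{\bv_t}=f_t(x_t)$ for $t\le\tau$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:dual}}\label{app:dual}

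\begin{proof}[Proof of Lemma~\ref{lem:inward}]
The past inputs determine $\lam_t$ and whether $t\le\tau$. If $t>\tau$, then $\bv_t=\tg_t(\varnothing)\le\bm0$ and the claim is clear. If $t\le\tau$, then $\Lag_t(x_t,\lam_t)\ge\Lag_t(x_t^\circ,\lam_t)$. Since rewards lie in $[0,1]$, this and \eqref{eq:slater} give
\[
\E_t\ip{\lam_t}{\bv_t}\le1+\E_t\ip{\lam_t}{\tg_t(x_t^\circ)}\le1-\rho\|\lam_t\|_1\le1-\rho\|\lam_t\|\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Write $\lam_t=\bm p_t+\eta\bz_t$, where $\bm p_t$ is the point of $\mathcal B$ nearest to $\lam_t$, so that $\eta\|\bz_t\|=\max\{0,\|\lam_t\|-1/\rho\}$. By \eqref{eq:upper} and the triangle inequality, $\|\lam_{t+1}\|\le1/\rho+\eta\|\bz_t+\bv_t\|$. Therefore $\|\bz_{t+1}\|\le\|\bz_t+\bv_t\|$. Put
\[
\Phi_t:=\sqrt{MT+\|\bz_t\|^2},\qquad Y_t:=\frac{\ip{\bz_t}{\bv_t}}{\Phi_t}.
\]
Since $2\Phi_t\Phi_{t+1}\le\Phi_t^2+\Phi_{t+1}^2$ and $\Phi_t\ge\sqrt{MT}$,
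\[
\Phi_{t+1}-\Phi_t\le\frac{\Phi_{t+1}^2-\Phi_t^2}{2\Phi_t}\le\frac{2\ip{\bz_t}{\bv_t}+M}{2\Phi_t}\le Y_t+\frac12\sqrt{\frac MT}.
\]
Summing from $\Phi_1=\sqrt{MT}$ gives, for all $t\in[T+1]$,
\[
\|\lam_t\|\le\frac1\rho+\eta\Phi_t\le\frac1\rho+\eta\Bigl(\frac32\sqrt{MT}+\sum_{s<t}Y_s\Bigr).
\]
The vector $\bz_t/\Phi_t$ is determined by the past inputs and has norm at most $1$. It is zero when $\lam_t\in\mathcal B$, and a positive multiple of $\lam_t$ otherwise. Thus $|Y_t|\le\sqrt M$, and $\E_t[Y_t]\le0$ by Lemma~\ref{lem:inward}. Lemma~\ref{lem:azuma} with $c=\sqrt M$ now gives the first claim.

If $T\ge2$, both $\frac32$ and $\sqrt{2\ln(1/\delta)}$ are at most $\sqrt{2\ln(T^2/\delta)}$, because $2\ln4>\frac94$. For $\eta=\eta_0$ the bound is then at most $\frac1\rho+\frac{1}{30\sqrt M}\le\frac{31}{30\rho}$. Finally, $\|\lam_t\|_1\le\sqrt M\|\lam_t\|$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:violation}}\label{app:violation}

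\begin{proof}[Proof of Theorem~\ref{thm:violation}]
A round that passes the test starts with at least one unit of each resource and uses at most one. The other rounds use nothing, so the budgets are respected. By \eqref{eq:lower}, $V_T\le\|\lam_{T+1}\|/\eta$. Lemma~\ref{lem:dual} gives both bounds, since $\frac{31}{30}\cdot60=62$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:stoc}}\label{app:stoc}

\begin{proof}[Proof of Theorem~\ref{thm:stoc}]
Fix $\lam\ge\bm0$ and let $\bar D(\lam):=\E[D_1(\lam)]$. Every sequence $(y_t)$ that is feasible for $\OPT(\bm\gamma)$ satisfies $\sum_tf_t(y_t)\le\sum_t\Lag_t(y_t,\lam)\le\sum_tD_t(\lam)$. Taking expectations shows that $\bar D(\lam)\ge\OPT_{\rm stoc}/T$ for every $\lam\ge\bm0$.

The input $\gamma_t$ is independent of the past inputs, which determine $\lam_t$ and $\{t\le\tau\}$. So $\E_t[W_t]$ equals $\bar D(\lam_t)$ if $t\le\tau$, and $1$ otherwise. In either case it is at least $\OPT_{\rm stoc}/T$. Taking expectations in Lemma~\ref{lem:reward} gives $\OPT_{\rm stoc}\le\E[\Rew]+C_\eta$.
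\end{proof}

\section{Omitted Proofs of Section~\ref{sec:adv}}\label{app:adv}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Let $(x_t^*)$ attain $\OPT(\bm\gamma)$. By \eqref{eq:slater}, $\alpha\tg_t(x_t^*)+(1-\alpha)\tg_t(x_t^\circ)\le(\alpha-(1-\alpha)\rho)\bm1=\bm0$. So for $t\le\tau$,
\[
W_t\ge\alpha\Lag_t(x_t^*,\lam_t)+(1-\alpha)\Lag_t(x_t^\circ,\lam_t)\ge\alpha f_t(x_t^*).
\]
For $t>\tau$ we also have $W_t=1\ge\alpha f_t(x_t^*)$. Lemma~\ref{lem:reward} gives $\alpha\,\OPT(\bm\gamma)\le\Rew+C_\eta$.
\end{proof}

\end{document}
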